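\documentclass[letterpaper,onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Rl}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eq}{\triangleq}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\w}{\omega}
\newcommand{\Rp}{R_N^{\perp}(D)}
\newcommand{\Dv}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
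\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{When the Quadratic Gaussian Rate-Distortion Function for Source Uncorrelated Distortions Can Be Achieved with Zero Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Derpich, {\O}stergaard and Quevedo proved that the quadratic Gaussian rate-distortion function (RDF) for source uncorrelated distortions is achieved by dithered lattice quantizers whose dimension, and hence delay, tends to infinity. We determine when the delay can be removed. For a nondegenerate Gaussian sequence with finite RDF, stationary or not, either the RDF is achieved with zero delay and without dither, or it is not achieved with any fixed delay. The first case occurs exactly when the source is asymptotically predictable. For a stationary source this means that the logarithm of the spectral density is not integrable.
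We also find the optimal rate loss for spectra that vanish outside $[-\w_0,\w_0]$, $\w_0<\pi$, and are bounded above and away from zero in this band. With zero delay and $N$ samples, it is asymptotic to $(\log N)^2/(4N\log\rho)$ nats per sample, where $\rho=\frac12(1+1/\sin(\w_0/2))$. If the stop band is raised to a level $\epsilon$, the long-run loss is asymptotic to $\pi\tan(\w_0/2)\log\log(1/\epsilon)/\log(1/\epsilon)$ as $\epsilon\to0$. The converses place no restriction on the structure of the code.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $X_1,X_2,\dots$ be a zero-mean Gaussian sequence. We assume throughout that it is nondegenerate, i.e., that the covariance matrix $\bK$ of $X=(X_1,\dots,X_N)$ is positive definite for every $N$. For $D>0$, call a reconstruction $Y=X+Z$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\E[XZ^T]=\boldsymbol 0,\qquad \E\|Z\|^2\le ND .
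\end{equation}
Derpich, {\O}stergaard and Goodwin~\cite{DOG} showed that the least value of $\frac1N I(X;Y)$ under~\eqref{eq:adm} is
\begin{subequations}\label{eq:RDF}
\begin{align}
\Rp&=\tfrac1{2N}\log|\bI+\bK_\star^{-1}\bK|,\\
\bK_\star&=\tfrac12\sqrt{\bK^2+\alpha\bK}-\tfrac12\bK ,
\end{align}
\end{subequations}
where $|\cdot|$ is the determinant and $\alpha>0$ is fixed by $\tr\bK_\star=ND$. The minimum is attained by the test channel $Y^\star=X+Z^\star$, with $Z^\star\sim\mathcal N(0,\bK_\star)$ independent of $X$. We write $R^\perp(D)$ for this RDF when $N$ is not specified. Logarithms are natural.

The main theorem of Derpich, {\O}stergaard and Quevedo~\cite[Theorem~1]{DOQ} states that $R^\perp(D)$ is achievable. Their code applies one dithered lattice quantizer to all of $X$. It loses $O(\log N/N)$ per sample, and it produces no output until the last sample has arrived. They also observe that the test channel is causal, and derive from it two kinds of causal codes. One attains $R^\perp(D)$ but needs infinitely many parallel sources. The other works for a single source but loses up to $0.254$ bit per sample.

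Later bounds for zero-delay coding have the same form. They exceed an information-theoretic lower bound by a space-filling term~\cite{DO,SOC} or a logarithmic term~\cite{ACK}, and the excess per component vanishes when the dimension of each source symbol grows. The optimal performance of causal codes is known for memoryless sources~\cite{NG} and, for stationary sources with finite differential entropy rate, in the limit of high resolution~\cite{LZ}. In both cases it is that of scalar quantization. These results leave open the following question: for which Gaussian sources can a single sequence be coded at rate $R^\perp(D)$ without delay?

In this paper we answer the question for every Gaussian sequence with $\sup_N\Rp<\infty$ and every $D>0$. Write $X^t=(X_1,\dots,X_t)$ and $\sigma_{k,h}^2\eq\Var(X_k\mid X^{k-h})$. We call the source \emph{predictable} if
\begin{equation}\label{eq:pred}
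\#\{k\le N:\sigma_{k,h}^2>\epsilon\}=o(N)\qquad\text{for all fixed } h\ge1,\ \epsilon>0 .
\end{equation}
Theorem~\ref{thm:main} shows that for predictable sources the conclusion of~\cite[Theorem~1]{DOQ} holds with zero delay and without dither, and that for the remaining sources no fixed delay suffices. The code quantizes a prediction of a long block of future samples, so a quantizer of large dimension causes no delay.

We then determine the optimal rate loss to leading order in two cases. For low-pass sources whose spectrum is bounded above and away from zero in the band, Theorem~\ref{thm:band} gives the loss on $N$ samples as a function of the delay. At zero delay it has order $(\log N)^2/N$, one logarithmic factor above the bound of~\cite{DOQ} for full delay. Theorem~\ref{thm:floor} gives the zero-delay loss when the stop band contains a small noise floor. Both theorems hold at fixed $D$, with explicit constants and converses for arbitrary codes. We know of no earlier result of either type.

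The converses charge $\frac12\log n$ nats to each time interval of length $n$ that cannot be predicted from its past. The coefficient $\frac12$ is familiar from block coding and channel simulation for memoryless sources~\cite{ZYW,FSW,Fan}. Here it has to be obtained interval by interval, inside a code that need not have any block structure. Prediction of band-limited signals from a finite past is a classical subject~\cite{Ros,Lan}. We prove the prediction estimates that we use, and claim no novelty for the methods behind them.

\section{Background on Sequential Codes and Dithered Lattice Quantization}\label{sec:background}
A \emph{code with delay $d$} for $X$ uses a shared random variable $U$, independent of the source. At time $t\le N$ the encoder emits a message $M_t$, which is a countably valued function of $(X^t,U)$. The reconstruction $Y_k$ is a function of $(M^{k+d},U)$. Time indices larger than $N$ are read as $N$, and $X^t$ is empty for $t\le0$. With $M=M^N$, the optimal \emph{rate loss} is
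\begin{equation}
\Delta_{d,N}\eq\inf\ \tfrac1N H(M\mid U)-\Rp ,
\end{equation}
where the infimum is over codes with delay $d$ that satisfy~\eqref{eq:adm}. Private randomness can be included in $U$ without increasing the rate. Since the rate is a joint entropy, lower bounds on $\Delta_{d,N}$ apply even if the entropy coder has unlimited delay, as in~\cite{NG}.

A lattice quantizer $\mathcal Q$ with subtractive dither $\nu$, uniform on its basic cell, maps $V$ to $\mathcal Q(V+\nu)-\nu=V+W$. Given $V$ and any other variables jointly independent of $\nu$, the error $W$ is distributed as $-\nu$. Moreover,
\begin{equation}\label{eq:ZF}
H(\mathcal Q(V+\nu)\mid\nu)=h(V+W)-h(W).
\end{equation}
These facts remain true when the lattice and its cell are shaped by an invertible linear map~\cite{ZF92,ZF96}. The next lemma is a consequence of a bound of Ordentlich~\cite{Ord}, whose short argument we reproduce.

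\begin{lem}\label{lem:lattice}
There is an absolute constant $C_0$ such that, for every $n$, some shaped dithered lattice quantizer on $\Rl^n$ has $\E W=0$, $\bK_W=\bI$ and, for every square integrable input $V$,
\[
H(\mathcal Q(V+\nu)\mid\nu)\le\tfrac12\log|\bK_{V+W}|+\tfrac12\log n+C_0 .
\]
\end{lem}
\begin{proof}
For $n\le2$ use a scaled copy of $\mathbb Z^n$. For $n\ge3$, let $\Lambda$ be a Haar random lattice of unit covolume with Voronoi cell $\mathcal V$. Let $\mathcal B_r$ be the centered ball of radius $r$, and write its volume as $(r/r_0)^n$. Then
\[
\vol(\mathcal V\cap\mathcal B_r)=\int_{\mathcal B_r}\frac{dy}{\#(\Lambda\cap(y+\mathcal B_r))}.
\]
By Siegel's mean value theorem~\cite{Sie}, the denominator has mean $1+(r/r_0)^n$. Jensen's inequality gives $\E\vol(\mathcal V\setminus\mathcal B_r)\le1/(1+(r/r_0)^n)$. Integrating with respect to $r^2$, we find a lattice with
\[
G\eq\frac1n\int_{\mathcal V}\|y\|^2dy\le\frac{r_0^2}{n-2}.
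\]
Stirling's formula yields $\frac n2\log(2\pi eG)\le\frac12\log n+C_0$. Now shape the quantizer so that $\bK_W=\bI$. The inequality of arithmetic and geometric means gives $h(W)\ge-\frac n2\log G$. The lemma follows from~\eqref{eq:ZF} and the Gaussian upper bound on $h(V+W)$.
\end{proof}

\section{Achievability of $R^\perp(D)$ with Zero Delay}\label{sec:ach}
We begin with the code. A predicted source is passed through a block version of the feedback loops of~\cite{ZKE,DOQ}. The prediction residual cannot simply be dropped, because that would violate~\eqref{eq:adm}. It is sent at rare random times and rescaled, as in unbiased sparsification~\cite{Wan}.

\begin{lem}\label{lem:code}
Let $1=t_1<\dots<t_{m+1}=N+1$, $n_j=t_{j+1}-t_j$ and $0<\eta\le\frac14$. Suppose that
\[
\Var(X_k\mid X^{t_j+d})\le\eta^3D\qquad\text{whenever } t_j\le k<t_{j+1}.
\]
Then, for an absolute constant $C$,
\begin{equation}\label{eq:code}
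N\Delta_{d,N}\le\sum_{j=1}^m\tfrac12\log n_j+C(m+\eta N).
\end{equation}
\end{lem}
\begin{proof}
For $k$ in the $j$-th block $[t_j,t_{j+1})$, put $\bar X_k=\E[X_k\mid X^{t_j+d}]$ and $e_k=X_k-\bar X_k$. Take the Cholesky factorization
\[
\bK_1\eq(1-2\eta)\bK_\star+\eta D\bI=\bJ\bJ^T,
\]
and let $V=\bJ^{-1}\bar X$. Since $\bJ$ is lower triangular, the $j$-th block $V_{(j)}$ is known at time $t_j+d$. Block Gaussian elimination gives a strictly block lower triangular $\bP$ such that
\[
(\bI-\bP)(\bI+\bK_V)(\bI-\bP)^T=\operatorname{diag}(\bGa_1,\dots,\bGa_m).
\]
We define $\hat V$ recursively. At time $t_j+d$, apply the quantizer of Lemma~\ref{lem:lattice}, with a fresh dither, to $V_{(j)}-(\bP\hat V)_{(j)}$ and send the index. Both ends add $(\bP\hat V)_{(j)}$ to the quantizer output to obtain $\hat V_{(j)}$.

Then $\hat V=V+W$, where $W$ is centered, independent of $X$, and has covariance $\bI$. The output of the $j$-th quantizer is $((\bI-\bP)\hat V)_{(j)}$, which has covariance $\bGa_j$. As $|\bI-\bP|=1$, the conditional entropies of the indices sum to at most
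\begin{equation}\label{eq:sumH}
\tfrac12\log|\bI+\bK_1^{-1}\bK_{\bar X}|+\sum_j\big(\tfrac12\log n_j+C_0\big).
\end{equation}
We have $\bK_{\bar X}\preceq(1+\eta)\bK+(1+\eta^{-1})\bK_e$. Also, $\log|\bI+\bA+\bB|\le\log|\bI+\bA|+\tr\bB$ for $\bA,\bB\succeq0$. Using $\bK_1\succeq(1-2\eta)\bK_\star$ and $\bK_1\succeq\eta D\bI$, we obtain
\[
\log|\bI+\bK_1^{-1}\bK_{\bar X}|\le2N\Rp+N\log\frac{1+\eta}{1-2\eta}+(1+\eta)\eta N .
\]

For the residual, let $U$ also contain independent coins that select each $k$ with probability $\eta$. If $k$ is selected, send $e_k$ at time $k+d$ through a dithered scalar quantizer with error variance $\eta^3D$, and let $\hat e_k$ be its output divided by $\eta$. Otherwise put $\hat e_k=0$. Then $\E[\hat e_k\mid X]=e_k$ and $\E(\hat e_k-e_k)^2\le2\eta^2D\le\eta D$. The entropy added is at most $\eta N(\frac12\log2+C_0)$.

The reconstruction $Y=\bJ\hat V+\hat e$ has delay $d$, and its error is $Z=\bJ W+(\hat e-e)$. Given $X$, the two summands are centered and independent. Hence $\E[Z\mid X]=0$ and $\E\|Z\|^2\le\tr\bK_1+\eta ND=ND$. Adding the entropies gives~\eqref{eq:code}.
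\end{proof}

The shared randomness can be removed by a standard purification argument.

\begin{lem}\label{lem:nodither}
For every admissible code there is a deterministic admissible code with the same delay and with entropy at most $H(M\mid U)+\log(N^2+3)$.
\end{lem}
\begin{proof}
Assume $H(M\mid U)<\infty$. Let $M_{[u]}$ and $Z_{[u]}$ be the messages and the error when $U=u$, and let $q_u$ be the probability mass function of $M_{[u]}$. Consider the random vectors
\[
f_u=\big(XZ_{[u]}^T,\ \|Z_{[u]}\|^2,\ -\log q_u(M_{[u]})\big)\in\Rl^{N^2+2}.
\]
They are integrable for almost every $u$. By Carath\'eodory's theorem, $\E f_U=\sum_lp_l\E f_{u_l}$ for some $N^2+3$ values $u_l$ and probabilities $p_l$. Since $X_1$ has no atoms, the theorem of Dvoretzky, Wald and Wolfowitz~\cite{DWW} gives a partition $\{\mathcal I_l\}$ of $\Rl$ with $\E[f_{u_l}1\{X_1\in\mathcal I_l\}]=p_l\E f_{u_l}$ for all $l$.

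When $X_1\in\mathcal I_l$, append $l$ to the first message and use the code with $U=u_l$. This preserves both quantities in~\eqref{eq:adm}. The entropy is at most the cross entropy with respect to $q_{u_l}(\cdot)/(N^2+3)$, which is the stated bound.
\end{proof}

For the converse we compare a code with the test channel. Put
\[
\beta=\sqrt\alpha/2,\qquad \bT=(\bI+\bK_\star^{-1}\bK)^{-1/2},\qquad x=\bK^{-1/2}X .
\]
These matrices are symmetric and commute, and $0\prec\bT\prec\bI$. By~\eqref{eq:RDF}, $\bK_\star(\bK+\bK_\star)=\beta^2\bK$. Therefore
\begin{equation}\label{eq:T}
\bK_\star=\beta^2(\bI-\bT^2),\qquad \bT^{-1}-\bT=\bK^{1/2}/\beta,\qquad \log|\bT|=-N\Rp .
\end{equation}
In the test channel, the law of $x$ given $Y^\star$ is $\mathcal N(\bT Y^\star/\beta,\bT^2)$. For an admissible code of finite entropy, define
\begin{equation}\label{eq:zeta}
\zeta\eq\bT^{-1}x-Y/\beta=\bT x-Z/\beta ,
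\end{equation}
and let $\Dv$ be the mean divergence of the law of $\zeta$ given $(M,U)$ from $\mathcal N(0,\bI)$.

Next, let $\bK=\bL\bL^T$ be the Cholesky factorization and let $\xi=\bL^{-1}X$ be the vector of innovations. It is an orthogonal transform of $x$. For an interval $B=\{a+1,\dots,a+n\}\subset\{1,\dots,N\}$, let $P_B$ be the law of $(X^a,U,M,\xi_B)$. Let $\mathcal N(\mu_B,\bS_B)$ be the law that the test channel assigns to $\xi_B$ given $X^a$ and $Y^\star=Y$. Let $Q_B$ be the law in which $(X^a,U,M)$ is distributed as under $P_B$, but $\xi_B$ is then drawn from $\mathcal N(\mu_B,\bS_B)$. Denote the divergence of $P_B$ from $Q_B$ by $\Dv_B$.

\begin{lem}\label{lem:div}
For every family of disjoint intervals $B$,
\[
\sum_B\Dv_B\le\Dv\le H(M\mid U)-N\Rp,\qquad -\sum_B\log|\bS_B|\le2N\Rp ,
\]
and $\|\bT^{-1}\|^{-2}\bI\preceq\bS_B\preceq\bI$.
\end{lem}
\begin{proof}
Let $\phi$ denote the standard Gaussian density, in any dimension. At the observed point, the density of $x$ given $(M,U)$ is $\phi(x)/\Pr(M\mid U)$, while the density of $\mathcal N(\bT Y/\beta,\bT^2)$ is $\phi(\zeta)/|\bT|$. Thus
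\[
\Dv=H(M\mid U)+\log|\bT|+\tfrac12\big(\E\|\zeta\|^2-N\big).
\]
By~\eqref{eq:adm}, \eqref{eq:T} and~\eqref{eq:zeta}, $\E\|\zeta\|^2=\tr\bT^2+\E\|Z\|^2/\beta^2\le N$. This proves the upper bound on $\Dv$.

Complete the family to a partition of $\{1,\dots,N\}$ into intervals. For this partition the chain rule gives $\sum\Dv_B=\Dv$. The $\bS_B$ are the successive Schur complements of a matrix orthogonally similar to $\bT^2$. So their eigenvalues lie between the extreme eigenvalues of $\bT^2$, and $\prod|\bS_B|=|\bT|^2$. Dropping the added intervals proves the lemma.
\end{proof}

We will bound $\Dv_B$ from below by the following observation. For fixed $(X^a,U)$, the messages $M^{a+n}$ partition the range $\Rl^n$ of $\xi_B$ into countably many \emph{cells}. Let $\cA$ be the cell indexed by the messages sent. Given $(X^a,U,M^{a+n})$, the vector $\xi_B$ is a standard Gaussian conditioned on $\cA$, and every $Y_k$ with $k\le a+n-d$ is known. Under $Q_B$, on the other hand, $\xi_B$ is not confined to $\cA$.

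\begin{thm}\label{thm:main}
Let $X_1,X_2,\dots$ be a nondegenerate zero-mean Gaussian sequence and let $D>0$.
\begin{enumerate}
\item[(a)] If $d\to\infty$ and $N\to\infty$, then $\Delta_{d,N}\to0$.
\item[(b)] If the source is predictable, then $\Delta_{0,N}\to0$.
\item[(c)] If the source is not predictable and $\sup_N\Rp<\infty$, then $\limsup_{N\to\infty}\Delta_{d,N}>0$ for every fixed $d$.
\end{enumerate}
The limits in (a) and (b) are attained by deterministic codes. In particular, let the source be stationary, and let $S$ be the density of the absolutely continuous part of its spectrum. Then $R^\perp(D)$ is achievable with zero delay if and only if it is achievable with some fixed delay, and this happens if and only if
\begin{equation}\label{eq:szego}
\int_{-\pi}^{\pi}\log S(\w)\,d\w=-\infty .
\end{equation}
\end{thm}
\begin{proof}
Lemma~\ref{lem:div} shows that $\Delta_{d,N}\ge0$. In Lemma~\ref{lem:code}, concavity gives $\sum_j\log n_j\le m\log(N/m)$.

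(a) Use blocks of length $d+1$, the last one possibly shorter. The prediction errors vanish, so $\eta$ is arbitrary, and $m/N\to0$.

(b) Fix $h\ge1$ and $0<\eta\le\frac14$, and suppose that only $o(N)$ indices $k\le N$ have $\sigma_{k,h}^2>\eta^3D$. Start a block at each of these indices and at each $k\equiv1\pmod h$. The hypothesis of Lemma~\ref{lem:code} holds with $d=0$, and $m/N\to1/h$. Hence
\begin{equation}\label{eq:horizon}
\limsup_{N\to\infty}\Delta_{0,N}\le\frac{\log h}{2h}+C\Big(\frac1h+\eta\Big).
\end{equation}
For a predictable source, $h$ and $\eta$ are arbitrary, and (b) follows. Lemma~\ref{lem:nodither} makes the codes in (a) and (b) deterministic.

(c) There are $h$, $\epsilon$ and infinitely many $N$ for which at least $\epsilon N$ indices $k\le N$ have $\sigma_{k,h}^2>\epsilon$. Take such an $N$, sufficiently large, and an admissible code with delay $d$ and finite entropy. Put $n=h+d$. Discard the indices $k<h$ and $k>N-d$, and pass to a residue class modulo $n$. This leaves at least $\epsilon N/(2n)$ indices whose intervals $B=\{k-h+1,\dots,k+d\}$ are disjoint.

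By~\eqref{eq:adm}, Lemma~\ref{lem:div} and Markov's inequality, at least $\epsilon N/(4n)$ of these indices satisfy
\begin{equation}\label{eq:typ}
\E Z_k^2\le b,\qquad \bI/b\preceq\bS_B\preceq\bI,
\end{equation}
where $b$ depends neither on $N$ nor on the code. By Lemma~\ref{lem:div}, it suffices to bound each corresponding $\Dv_B$ from below by a positive constant depending only on $\epsilon$, $b$ and $n$.

Let $\mathcal H$ be the event that $\cA$ has standard Gaussian measure at most $\frac12$. We first show that $\mathcal H$ is not rare. Put
\[
\xi'=\frac{X_k-\E[X_k\mid X^{k-h}]}{\sigma_{k,h}},\qquad g=\frac{Y_k-\E[X_k\mid X^{k-h}]}{\sigma_{k,h}}=\xi'+\frac{Z_k}{\sigma_{k,h}} .
\]
Then $g$ is constant on each cell, $\E[g\xi']=1$ and $\E g^2\le1+b/\epsilon$. Let $g_0$ be the value of $g$ on the cell of measure greater than $\frac12$, or zero if there is no such cell. It is a function of $(X^{k-h},U)$ and satisfies $\E g_0^2\le2\E g^2$. Hence $\E[g_0\xi']=0$. Outside $\mathcal H$ we have $g=g_0$, so H\"older's inequality gives
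\[
1=\E[(g-g_0)\xi'1_{\mathcal H}]\le\big(\E(g-g_0)^2\big)^{1/2}\big(3\Pr(\mathcal H)\big)^{1/4}.
\]
Thus $\Pr(\mathcal H)\ge p$ for some $p=p(\epsilon,b)>0$.

Let $\mathrm{TV}$ be the largest difference between the probabilities that $P_B$ and $Q_B$ give to an event. Put $r=\sqrt{8n/p}$. By Markov's inequality, $P_B(\|\xi_B\|>r)\le p/8$ and $Q_B(\|\xi_B-\mu_B\|>r)\le p/8$. Suppose that $\mathrm{TV}\le p/4$. Then $\Pr(\|\mu_B\|>2r)\le p/2$, so with probability at least $p/2$ both $\mathcal H$ and $\|\mu_B\|\le2r$ hold. This event is determined by $(X^{k-h},U,M)$. When it occurs, the set $\{y:\|y\|\le r\}\setminus\cA$ has standard Gaussian measure at least $\frac14$. By~\eqref{eq:typ}, the density of $\mathcal N(\mu_B,\bS_B)$ on that set is at least $e^{-9br^2/2}\phi$. Therefore
\[
Q_B(\xi_B\notin\cA)\ge\tfrac p8e^{-9br^2/2},\qquad\text{whereas}\qquad P_B(\xi_B\notin\cA)=0 .
\]
So $\mathrm{TV}\ge\frac p8e^{-9br^2/2}$ in every case, and Pinsker's inequality proves (c).

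Finally, a stationary source has $\Rp\le\frac12\log(1+\E X_1^2/D)$, as one sees by taking $Z$ white and Gaussian. As $k\to\infty$, $\sigma_{k,h}^2$ decreases to the error $\sigma_h^2$ of $h$-step prediction from the infinite past. By the Kolmogorov--Szeg\H{o} theorem~\cite[Ch.~XII]{Doob}, all $\sigma_h^2$ vanish if~\eqref{eq:szego} holds, and $\sigma_1^2>0$ otherwise. Hence~\eqref{eq:pred} is equivalent to~\eqref{eq:szego}.
\end{proof}

\begin{rem}\leavevmode
\begin{enumerate}
\item Part (a) contains~\cite[Theorem~1]{DOQ} and uses only the ideas of that paper. The new statements are (b) and (c). The criterion that separates them does not depend on $D$.
\item The dithered code of Lemma~\ref{lem:code} is unbiased, $\E[Y\mid X]=X$, and needs only memoryless entropy coding. Each index can be sent at once with a prefix code conditioned on its dither, at an extra cost of at most one bit per index. This changes only the constant $C$ in~\eqref{eq:code}.
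\item A predictable source need not be band-limited. For example, $S(\w)=e^{-1/|\w|}$ satisfies~\eqref{eq:szego}.
\item The causal noise-shaping test channel of~\cite[Theorem~2]{DOQ} is built for stationary sources with finite differential entropy rate. By (c), for a single such source no code with fixed delay attains the rate of that channel.
\end{enumerate}
\end{rem}

\section{Rate Loss over Long Unpredictable Intervals}\label{sec:long}
Lemma~\ref{lem:code} pays $\frac12\log n$ for a block of length $n$. We next show that, for bounded covariance matrices, every code pays this amount on each long interval that is not predictable from its past. The reason is that $\xi_B$ is then confined to a set of width about $n^{-1/2}$ in a direction known to the decoder.

We use Talagrand's inequality~\cite{Tal}: a law at divergence $\Dv$ from $\mathcal N(0,\bI)$ can be coupled with $\mathcal N(0,\bI)$ at mean squared distance at most $2\Dv$. Transportation inequalities were used in a similar way to study good channel codes in~\cite{PV}.

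\begin{lem}\label{lem:long}
For all $D>0$, $b\ge1$ and $\eta>0$ there is an $n_0$ with the following property. Suppose that $\bK\preceq b\bI$ and $\tr\bK\ge N/b$. Let $B_j=\{a_j+1,\dots,a_j+n_j\}$ be disjoint intervals in $\{1,\dots,N\}$ with $n_j\ge n_0$ and
\begin{equation}\label{eq:fresh}
\sum_{k=a_j+1}^{a_j+n_j-d}\Var(X_k\mid X^{a_j})\ge\frac{n_j}{b}.
\end{equation}
Then $N\Delta_{d,N}\ge(1-\eta)\sum_j\frac12\log n_j$.
\end{lem}
\begin{proof}
All $O(\cdot)$ and $o(\cdot)$ terms in this proof depend only on $b$ and $D$. Fix an admissible code with delay $d$ and finite entropy. From $\beta\bK^{1/2}\preceq\bK+\bK_\star$ and $\tr\bK^{1/2}\ge Nb^{-3/2}$ we get $\beta=O(1)$. From~\eqref{eq:T} we get $\beta^2\ge D$, and then $\|\bT^{-1}\|\le1+\sqrt{b/D}$.

\emph{Step 1: a coupling.}
Apply Talagrand's inequality conditionally on $(M,U)$. This gives $\zeta=\tilde\zeta+\delta$, where $\tilde\zeta\sim\mathcal N(0,\bI)$ is independent of $(M,U)$ and $\E\|\delta\|^2\le2\Dv$.

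Let $\bG_j$ be the matrix that selects the coordinates $a_j+1,\dots,a_j+n_j-d$. Define $\bA_j$ and $\bF_j$ by
\[
\bG_jX-\E[\bG_jX\mid X^{a_j}]=\bA_j\xi_{B_j}=\bF_jx .
\]
The matrix $\bA_j$ is a submatrix of $\bL$, so $\|\bA_j\|^2\le b$. As the intervals are disjoint, $\sum_j\bF_j^T\bF_j\preceq b\bI$ and $\sum_j\bG_j^T\bG_j\preceq\bI$. Call $B_j$ \emph{good} if
\begin{equation}\label{eq:good}
\E\|\bG_j\delta\|^2+\E\|\bF_j\bT\delta\|^2\le\sqrt{n_j}.
\end{equation}
The sum of $\sqrt{n_j}$ over the other intervals is at most $2(1+b)\Dv$. For large $n_0$, the sum of $\frac12\log n_j$ over them is therefore at most $\eta\Dv/2$. We will show that every good interval has
\begin{equation}\label{eq:goal}
\Dv_{B_j}\ge(1-o(1))\tfrac12\log n_j\qquad(n_j\to\infty).
\end{equation}
Then Lemma~\ref{lem:div} gives $\sum_j\frac12\log n_j\le(1+\eta)\Dv$ for large $n_0$, and the claim follows. Fix a good interval and drop the index $j$.

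\emph{Step 2: a direction in which $\xi_B$ is large.}
Put $\bar x=\bT Y/\beta=x-\bT\tilde\zeta-\bT\delta$. By~\eqref{eq:zeta},
\begin{align*}
\beta^{-1}\ip{\bF x}{\bG Z}={}&\ip{\bF x}{\bG\bT x}-\ip{\bF\bT\tilde\zeta}{\bG\tilde\zeta}-\ip{\bF\bar x}{\bG\tilde\zeta}\\
&-\ip{\bF\bT\delta}{\bG\tilde\zeta}-\ip{\bF x}{\bG\delta}.
\end{align*}
The first two inner products on the right are quadratic forms in standard Gaussian vectors. Each has mean $\tr(\bF^T\bG\bT)$ and variance $O(n)$. Since $\tilde\zeta$ is independent of $\bar x$, the third has second moment $\E\|\bF\bar x\|^2$, which is $O(n)$ by~\eqref{eq:good}. By~\eqref{eq:good} and the Cauchy--Schwarz inequality, the last two have mean absolute value $O(n^{3/4})$. Hence
\[
\E|\ip{\bF x}{\bG Z}|=O(n^{3/4}).
\]
Equations~\eqref{eq:zeta} and~\eqref{eq:good} also give $\E\|\bG Z\|^2=O(n)$.

Now consider
\[
v=\bA^T\big(\bG Y-\E[\bG X\mid X^a]\big)=\bA^T(\bF x+\bG Z).
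\]
This is a function of $(X^a,U,M^{a+n})$. It satisfies $\E\|v\|^2=O(n)$ and $\ip{\xi_B}{v}=\|\bF x\|^2+\ip{\bF x}{\bG Z}$. The variable $\|\bF x\|^2$ has variance $O(n)$ and, by~\eqref{eq:fresh}, mean at least $n/b$. Put $\ell=\log n$. With probability $1-o(1)$ we thus have $\ip{\xi_B}{v}\ge n/(2b)$ and $\|v\|\le\ell\sqrt n/(2b)$. Let $u=v/\|v\|$, or a fixed unit vector if $v=0$. Then
\begin{equation}\label{eq:large}
\Pr\big(\ip{\xi_B}{u}\ge\sqrt n/\ell\big)=1-o(1).
\end{equation}

\emph{Step 3: a test between $P_B$ and $Q_B$.}
Fix $(X^a,U,M^{a+n})$, and hence $\cA$ and $u$. Write points of $\Rl^n$ as $w+yu$ with $w\perp u$ and $y\in\Rl$. With $\theta=\sqrt n/\ell^2$, define
\[
p(w)=\int\phi(y)1\{w+yu\in\cA\}\,dy,\qquad \cE=\{w+yu\in\cA:\phi(y)\ge\theta p(w)\}.
\]
Every line parallel to $u$ meets $\cE$ in a set of length at most $1/\theta$. Under $\mathcal N(\mu_B,\bS_B)$, whatever the mean, the conditional law of $y$ given $w$ is Gaussian with variance $1/(u^T\bS_B^{-1}u)\ge\|\bT^{-1}\|^{-2}$. Hence $Q_B(\xi_B\in\cE)=O(1/\theta)$.

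Under $P_B$, given $(X^a,U,M^{a+n})$ and $w$, the density of $y$ is $\phi(y)1\{w+yu\in\cA\}/p(w)$. The set $\{y\ge\sqrt n/\ell:\phi(y)<\theta p(w)\}$ is a half-line. Its endpoint $y_0$ satisfies $y_0\ge\sqrt n/\ell$ and $\phi(y_0)\le\theta p(w)$, so its Gaussian measure is at most $\phi(y_0)/y_0\le p(w)/\ell$. Together with~\eqref{eq:large}, this shows that $P_B(\xi_B\in\cE)=1-o(1)$. The data processing inequality now gives
\[
\Dv_B\ge P_B(\xi_B\in\cE)\log\frac1{Q_B(\xi_B\in\cE)}-\log2\ge(1-o(1))\tfrac12\log n ,
\]
which is~\eqref{eq:goal}.
\end{proof}

\section{Rate Loss for Band-Limited Sources}\label{sec:band}
Lemmas~\ref{lem:code} and~\ref{lem:long} match when the prediction error passes abruptly from negligible to substantial as the horizon grows. In this section we locate that transition for two classes of stationary sources. Spectra are normalized by $\E[X_kX_{k+l}]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\ii l\w}S(\w)\,d\w$. For both classes we use the following weak form of the principle of stationary phase.

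\begin{lem}\label{lem:phase}
Let $f$ be square integrable on the circle, and let $\varphi$ be a real function on the circle that is differentiable almost everywhere. Let $c_l(\lambda)$ be the Fourier coefficients of $fe^{\ii\lambda\varphi}$. Then, for every open set $\mathcal O\subset\Rl$,
\[
\liminf_{\lambda\to\infty}\sum_{l:\,l/\lambda\in\mathcal O}|c_l(\lambda)|^2\ge\frac1{2\pi}\int_{\{\varphi'\in\mathcal O\}}|f(\theta)|^2d\theta .
\]
\end{lem}
\begin{proof}
For real $y$, Parseval's identity gives
\[
\sum_l|c_l(\lambda)|^2e^{\ii yl/\lambda}=\frac1{2\pi}\int f(\theta+y/\lambda)\overline{f(\theta)}\,e^{\ii\lambda[\varphi(\theta+y/\lambda)-\varphi(\theta)]}d\theta .
\]
By continuity of translation in $L^2$ and dominated convergence, this tends to $\frac1{2\pi}\int|f|^2e^{\ii y\varphi'}d\theta$. The claim follows from L\'evy's continuity theorem and the portmanteau theorem.
\end{proof}

\subsection{Low-Pass Sources}
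Let $0<\w_0<\pi$. Suppose that $S$ vanishes outside $[-\w_0,\w_0]$ and is bounded above and away from zero on that interval. Define
\begin{equation}\label{eq:rho}
s=\sin(\w_0/2),\qquad \rho=\frac{1+s}{2s}>1 .
\end{equation}
The next lemma says that the first $t$ samples essentially determine the source up to time $\rho t$, and no further.

\begin{lem}\label{lem:extrap}
Let $1<\rho'<\rho<\rho''$. There are constants $c,C_1>0$ such that, for all sufficiently large $t$,
\begin{align}
\Var(X_{k+1}\mid X^t)&\le C_1e^{-ct}&&\text{if } k\le\rho't,\label{eq:ex1}\\
\Var(X_{k+1}\mid X^t)&\ge c&&\text{if } k\ge\rho''t.\label{eq:ex2}
\end{align}
\end{lem}
\begin{proof}
The variance in question is the minimum of $\frac1{2\pi}\int|e^{\ii k\w}-p(e^{\ii\w})|^2S(\w)\,d\w$ over polynomials $p$ of degree less than $t$. We use the exterior conformal map of the arc $\{e^{\ii\w}:|\w|\le\w_0\}$ and its Faber expansion. Let
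\[
\psi(w)=\frac{w(1+sw)}{w+s}.
\]
Then $\psi(e^{\ii\theta})=e^{\ii\varphi(\theta)}$, where $\varphi(\theta)=2\arg(1+se^{\ii\theta})$, and
\begin{equation}\label{eq:phiprime}
\varphi'(\theta)=\frac{2s(s+\cos\theta)}{|1+se^{\ii\theta}|^2}=1-\frac{1-s^2}{|1+se^{\ii\theta}|^2}.
\end{equation}
Thus $\varphi$ traverses $[-\w_0,\w_0]$ once in each direction, and $\max\varphi'=\varphi'(0)=1/\rho$.

To prove~\eqref{eq:ex1}, put $w^*=-(1+sw)/(w+s)$. Then $ww^*=-\psi(w)$ and $w+w^*=(\psi(w)-1)/s$. Hence $w^l+(w^*)^l=F_l(\psi(w))$ for a polynomial $F_l$ of degree at most $l$. Since $|w^*|=1$ when $|w|=1$, we have $|F_l|\le2$ on the arc.

Expand $\psi(w)^k=\sum_{l\le k}\gamma_lw^l$ for $|w|>s$. The polynomial $z^k-\sum_{l=1}^k\gamma_lF_l(z)$ stays bounded when $z=\psi(w)$ and $w\to\infty$, so it is constant. On the arc, $z^k$ is therefore within $2\sum_{l\ge t}|\gamma_l|$ of a polynomial of degree less than $t$. The Cauchy--Riemann equations give $\log|\psi(re^{\ii\theta})|=(\varphi'(\theta)+o(1))\log r$, uniformly in $\theta$, as $r\downarrow1$. Fix $\rho_1\in(\rho',\rho)$, and then $r>1$ such that $|\psi|\le r^{1/\rho_1}$ on $|w|=r$. Cauchy's estimate yields $|\gamma_l|\le r^{k/\rho_1-l}$. Summing over $l\ge t$ proves~\eqref{eq:ex1}.

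To prove~\eqref{eq:ex2}, let $f(\theta)=s+\cos\theta$. By~\eqref{eq:phiprime}, $f^2\le4|\varphi'|/s$. Substituting $\w=\varphi(\theta)$, we see that the variance is at least a positive constant times
\[
\min_{\deg p<t}\int\big|f(\theta)e^{\ii k\varphi(\theta)}-f(\theta)p(\psi(e^{\ii\theta}))\big|^2d\theta .
\]
The subtracted function has no Fourier coefficients at frequencies above $t$. So the minimum is at least the energy of $fe^{\ii k\varphi}$ at frequencies above $k/\rho''$. Near $\theta=0$ we have $\varphi'>1/\rho''$ and $f>0$. By Lemma~\ref{lem:phase}, this energy is bounded away from zero for large $k$.
\end{proof}

\begin{thm}\label{thm:band}
Let the source be stationary and Gaussian, with a spectral density that vanishes outside $[-\w_0,\w_0]$, $0<\w_0<\pi$, and is bounded above and away from zero on this interval. Let $\rho$ be given by~\eqref{eq:rho}. Then, for every fixed $D>0$,
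\[
N\Delta_{d,N}=\frac{\log^2N-\log^2(d+1)}{4\log\rho}+o(\log^2N)\qquad(N\to\infty),
\]
uniformly in $0\le d<N$. In particular, $\Delta_{0,N}\sim\log^2N/(4N\log\rho)$. The same expansion holds if only deterministic codes are allowed.
\end{thm}
\begin{proof}
For the upper bound, fix $\rho'\in(1,\rho)$ and a large constant $C_2$. Start from $t_1=1$. Put $t_{j+1}=t_j+1$ while $t_j+d<C_2\log N$, and $t_{j+1}=\lfloor\rho'(t_j+d)\rfloor+1$ afterwards, truncating at $N+1$. By~\eqref{eq:ex1}, Lemma~\ref{lem:code} applies with $\eta=1/N$. There are $O(\log N)$ blocks, and those of the first kind have length one.

For blocks of the second kind, the numbers $y_j=\log(t_j+d)$ lie in $[\log(d+1),\log2N]$ and increase by at least $\log\rho'$ at each step. Hence $2y_j\log\rho'\le y_{j+1}^2-y_j^2$ for $j<m$. Also $\log n_j\le y_j+\log\rho'$. Summing, we obtain
\[
N\Delta_{d,N}\le\frac{\log^2N-\log^2(d+1)}{4\log\rho'}+O(\log N).
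\]
Lemma~\ref{lem:nodither} adds only $O(\log N)$ to this bound.

For the lower bound, fix $\rho<\rho''<\rho_2$ and $\eta\in(0,1)$. Put $a_j=\lfloor N\rho_2^{-j}\rfloor$. Use the intervals $B_j=\{a_j+1,\dots,a_{j-1}\}$ for all $j\ge1$ with $a_j\ge C_3(d+1)$, where $C_3$ is a large constant. By~\eqref{eq:ex2}, the sum in~\eqref{eq:fresh} is at least
\[
c\,(a_{j-1}-d-\rho''a_j-1)\ge\tfrac c2(\rho_2-\rho'')a_j ,
\]
and $n_j\le\rho_2a_j$ when $C_3$ is large. Moreover, $\bK\preceq(\sup S)\bI$ and $\tr\bK=N\E X_1^2$. So the hypotheses of Lemma~\ref{lem:long} hold with a $b$ independent of $N$, $d$ and $C_3$, and increasing $C_3$ ensures $n_j\ge n_0$. Since $\log n_j=\log N-j\log\rho_2+O(1)$, that lemma gives
\[
N\Delta_{d,N}\ge(1-\eta)\frac{\log^2N-\log^2(d+1)}{4\log\rho_2}-O(\log N).
\]
The $O(\cdot)$ terms are uniform in $d$. Let $\rho'\uparrow\rho$, $\rho_2\downarrow\rho$ and $\eta\downarrow0$.
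\end{proof}

For example, $\w_0=\pi/3$ gives $\rho=3/2$. For such a source, a nearly optimal zero-delay code uses lattices whose dimensions grow by a factor close to $3/2$ from one block to the next.

\subsection{Sources with a Noise Floor}
An arbitrarily small noise floor destroys~\eqref{eq:szego}, so by Theorem~\ref{thm:main} it causes a positive rate loss. We now compute this loss, allowing several pass bands.

Let the stop band $\cS$ be a nonempty proper subset of the circle that is symmetric about $0$ and is a finite union of closed arcs of positive length. Let $S_\epsilon$ equal $\epsilon$ on $\cS$. Outside $\cS$, let it equal a fixed even function that is bounded above and away from zero. Define
\begin{equation}\label{eq:tau}
\tau(\w)=\frac1{8\pi}\int_{\cS}\frac{d\theta}{\sin^2((\w-\theta)/2)},\qquad \tau_\star=\inf_{\w\notin\cS}\tau(\w)\in(0,\infty).
\end{equation}

\begin{thm}\label{thm:floor}
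Fix $D>0$ and let the source be stationary and Gaussian with spectral density $S_\epsilon$ as above. As $\epsilon\to0$, both $\liminf_{N\to\infty}\Delta_{0,N}$ and $\limsup_{N\to\infty}\Delta_{0,N}$ are
\[
(1+o(1))\,\frac{\log\log(1/\epsilon)}{2\tau_\star\log(1/\epsilon)} .
\]
For $\cS=\{\w_0\le|\w|\le\pi\}$, the constant is $1/(2\tau_\star)=\pi\tan(\w_0/2)$.
\end{thm}
\begin{proof}
Put $\lambda=\log(1/\epsilon)$. Since $\log S_\epsilon=\log S_1-\lambda1_{\cS}$, the minimum phase factor of $S_\epsilon$ in the unit disc is
\[
\Phi_\epsilon(z)=\Phi_1(z)e^{-\lambda\Psi(z)/2}=\sum_{l\ge0}c_lz^l,\qquad \Psi(z)=\frac1{2\pi}\int_{\cS}\frac{e^{\ii\theta}+z}{e^{\ii\theta}-z}\,d\theta ,
\]
where $|\Phi_1|^2\le\sup S_1$. The errors of prediction from the infinite past are $\sigma_h^2=\sum_{l<h}|c_l|^2$, see~\cite[Ch.~XII]{Doob}.

For the upper bound, fix $0<\tau'<\tau_1<\tau_\star$. For $0<r<1$,
\[
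\frac{\operatorname{Re}\Psi(re^{\ii\w})}{1-r^2}\ge\frac1{2\pi}\int_{\cS}\frac{d\theta}{(1-r)^2+4\sin^2((\w-\theta)/2)} .
\]
The right hand side is continuous in $\w$. As $r\uparrow1$ it increases to $\tau(\w)$, which is infinite on $\cS$. By compactness, it exceeds $\tau_1$ for all $\w$ once $r$ is close to $1$. Fix such an $r$ that also satisfies $\kappa\eq(1-r^2)\tau_1-\tau'\log r^{-2}>0$. For $h=\lfloor\tau'\lambda\rfloor$, Parseval's identity on $|z|=r$ gives
\[
\sigma_h^2\le r^{-2h}(\sup S_1)\,e^{-\lambda(1-r^2)\tau_1}\le(\sup S_1)\,e^{-\kappa\lambda}.
\]
For fixed $\epsilon$ we have $\sigma_{k,h}^2\to\sigma_h^2$ as $k\to\infty$. So~\eqref{eq:horizon} applies with $\eta=O(e^{-\kappa\lambda/3})$, and
\[
\limsup_{N\to\infty}\Delta_{0,N}\le(1+o(1))\frac{\log\lambda}{2\tau'\lambda}.
\]

For the lower bound, fix $\tau_\star<\tau''<\tau_2$ and $\eta\in(0,1)$. Outside $\cS$, the boundary values of the factor are $\Phi_\epsilon=\Phi_1e^{\ii\lambda\varphi}$, where
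\[
\varphi(\w)=-\frac1{4\pi}\int_{\cS}\cot\frac{\w-\theta}2\,d\theta,\qquad\varphi'(\w)=\tau(\w).
\]
On $\cS$ they have modulus $\sqrt\epsilon$, so this part tends to zero in $L^2$. Set $\varphi=0$ on $\cS$ and apply Lemma~\ref{lem:phase} with $f=\Phi_1(1-1_{\cS})$ and $\mathcal O=(-\infty,\tau'')$. The set where $\tau(\w)<\tau''$ has positive measure. Hence there is a $c>0$ such that, for all small $\epsilon$, $\sigma_h^2\ge c$ whenever $h\ge\tau''\lambda$.

Take $\lfloor N/n\rfloor$ disjoint intervals of length $n=\lceil\tau_2\lambda\rceil$. Since $\Var(X_k\mid X^a)\ge\sigma_{k-a}^2$, the sum in~\eqref{eq:fresh}, with $d=0$, is at least $c(n-\tau''\lambda)$. So Lemma~\ref{lem:long} applies with a $b$ independent of $\epsilon$ and $N$. For all small $\epsilon$ it gives
\[
\liminf_{N\to\infty}\Delta_{0,N}\ge(1-\eta)\frac{\log n}{2n}.
\]
Letting $\tau'\uparrow\tau_\star$, $\tau_2\downarrow\tau_\star$ and $\eta\downarrow0$ proves the first claim.

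In the low-pass case, integration in~\eqref{eq:tau} gives $\tau(\w)=\sin\w_0/(2\pi(\cos\w-\cos\w_0))$ for $|\w|<\w_0$. The minimum is at $\w=0$ and equals $\cot(\w_0/2)/(2\pi)$.
\end{proof}

\section{Conclusions}
Among nondegenerate Gaussian sequences with finite $R^\perp(D)$, the predictable ones are exactly those for which this function is achievable with a fixed delay, and for them it is achievable with no delay and no dither. The zero-delay loss is governed by how far ahead the source can be predicted. For the low-pass spectra of Theorem~\ref{thm:band}, this horizon grows in proportion to the elapsed time, and the total loss on $N$ samples is asymptotic to $\log^2N/(4\log\rho)$. For the spectra of Theorem~\ref{thm:floor}, a noise floor limits the horizon to $h\sim\tau_\star\log(1/\epsilon)$, and the loss per sample is asymptotic to $\log h/(2h)$.

\begin{thebibliography}{99}
\bibitem{DOG} M.~S. Derpich, J.~{\O}stergaard, and G.~C. Goodwin, ``The quadratic Gaussian rate-distortion function for source uncorrelated distortions,'' arXiv:0801.1703, 2008.
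\bibitem{DOQ} M.~S. Derpich, J.~{\O}stergaard, and D.~E. Quevedo, ``Achieving the quadratic Gaussian rate-distortion function for source uncorrelated distortions,'' arXiv:0801.1718, 2008.
\bibitem{DO} M.~S. Derpich and J.~{\O}stergaard, ``Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~5, 2012.
\bibitem{SOC} P.~A. Stavrou, J.~{\O}stergaard, and C.~D. Charalambous, ``Zero-delay rate distortion via filtering for vector-valued Gaussian sources,'' arXiv:1810.00298, 2018.
\bibitem{ACK} E.~U. Atay, V.~Chandrasekaran, and V.~Kostina, ``Rate-cost tradeoffs in nonlinear control,'' arXiv:2604.20369, 2026.
\bibitem{NG} D.~L. Neuhoff and R.~K. Gilbert, ``Causal source codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~5, 1982.
\bibitem{LZ} T.~Linder and R.~Zamir, ``Causal coding of stationary sources and individual sequences with high resolution,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~2, 2006.
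\bibitem{ZYW} Z.~Zhang, E.-H. Yang, and V.~K. Wei, ``The redundancy of source coding with a fidelity criterion---Part one: Known statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~1, 1997.
\bibitem{FSW} G.~Flamich, S.~M. Sriramu, and A.~B. Wagner, ``The redundancy of non-singular channel simulation,'' arXiv:2501.14053, 2025.
\bibitem{Fan} Y.~Fan, ``Exact redundancy under average and almost-sure distortion constraints,'' arXiv:2611.19729, 2026.
\bibitem{Ros} M.~Rosenblatt, ``Some purely deterministic processes,'' \emph{J. Math. Mech.}, vol.~6, 1957.
\bibitem{Lan} H.~J. Landau, ``Extrapolating a band-limited function from its samples taken in a finite interval,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~4, 1986.
\bibitem{ZF92} R.~Zamir and M.~Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~2, 1992.
\bibitem{ZF96} R.~Zamir and M.~Feder, ``On lattice quantization noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~4, 1996.
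\bibitem{Ord} O.~Ordentlich, ``The Voronoi spherical CDF for lattices and linear codes: New bounds for quantization and coding,'' arXiv:2506.19791, 2025.
\bibitem{Sie} C.~L. Siegel, ``A mean value theorem in geometry of numbers,'' \emph{Ann. of Math.}, vol.~46, 1945.
\bibitem{ZKE} R.~Zamir, Y.~Kochman, and U.~Erez, ``Achieving the Gaussian rate-distortion function by prediction,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~7, 2008.
\bibitem{Wan} J.~Wangni, J.~Wang, J.~Liu, and T.~Zhang, ``Gradient sparsification for communication-efficient distributed optimization,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{DWW} A.~Dvoretzky, A.~Wald, and J.~Wolfowitz, ``Relations among certain ranges of vector measures,'' \emph{Pacific J. Math.}, vol.~1, 1951.
\bibitem{Doob} J.~L. Doob, \emph{Stochastic Processes}. New York: Wiley, 1953.
\bibitem{Tal} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
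\bibitem{PV} Y.~Polyanskiy and S.~Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~1, 2014.
\end{thebibliography}

\end{document}
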